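# A short proof of convexity for elliptical chance constraints with a Gumbel–Hougaard copula

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear joint chance constraints with elliptical rows, coupled by a Gumbel–Hougaard copula whose parameter $1/\kappa(x)$ depends on the decision. Nguyen and Lisser proved that the feasibility set is convex when the domain stays away from the origin, the marginal densities satisfy a decay condition, the probability level exceeds an explicit threshold, and $\kappa$ has a prescribed form. We give a short, self-contained proof of their theorem. The arithmetic–geometric mean inequality represents the set as an intersection of sets with fixed weights, and one $2\times2$ determinant shows that each of these is convex. The prescribed form of $\kappa$ can be replaced by the weaker condition that $\kappa$ is bounded away from zero and $e^{-\Gamma\kappa}$ is concave, for an explicit constant $\Gamma$.

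**Keywords** Chance constraints · Gumbel–Hougaard copula · Elliptical distributions · Hölder duality

**Mathematics Subject Classification** 90C15 · 90C25

## 1 Introduction

### 1.1 Chance constrained optimization

Let $Q\subset\mathbb R^n$ be convex, let $c\in\mathbb R^n$ and $D\in\mathbb R^K$, and let $V$ be a random matrix with rows $v_1^T,\dots,v_K^T$, where $K\ge2$. This note concerns the problem

$$\min\ c^Tx\quad\text{subject to}\quad \mathbb P\{Vx\le D\}\ge p,\quad x\in Q. \tag{1}$$

Its feasibility set is denoted by $S$. Charnes and Cooper [2] introduced chance constraints, and Miller and Wagner [9] treated joint constraints under independence. In general $S$ is not convex.

### 1.2 Convexity of the feasibility set

Prékopa [12] obtained convexity results from logarithmic concavity. Henrion and Strugarek [6] proved convexity at high probability levels for independent components with $r$-decreasing densities. They later allowed dependence through copulas [7], and van Ackooij [13] refined this approach. Cheng, Houda and Lisser [3] studied elliptical rows with an Archimedean copula. Laguel et al. [8] placed results of this kind in a general framework of concavity under transformations.

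Nguyen and Lisser [10, Theorem 1] let a Gumbel–Hougaard copula vary with $x$. Their proof introduces weights $\alpha_i$ as additional variables and shows that $p^{\alpha_i^{\kappa(x)}}$ is jointly convex in $(x,\alpha_i)$. To do so, it computes a Hessian of order $n+1$, passes to a Schur complement, and estimates the resulting coefficients. It also quotes three concavity lemmas from [3, 6]. Nguyen, Lisser and Liu [11] continued this work. Zhang and Lisser [14] sharpened the probability thresholds and allowed the origin in the domain, again through joint convexity of the same function. We do not treat these extensions. All references to [10] use the numbering of its first version.

Our proof uses the dual description of the constraint. Instead of asking that *some* weight vector satisfy $K$ inequalities, we ask that *every* weight vector satisfy one inequality. The weights are then constants and are never differentiated. This description is a form of the classical converse of Hölder's inequality [5, Chapter II]. We also prove the required concavity of the marginal probabilities, so no lemma of [3, 6, 10] is assumed.

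Section 2 sets up the model and treats the marginals. Section 3 gives the dual description and proves that its pieces are convex. Section 4 deduces the theorem.

## 2 Elliptical constraints

### 2.1 Preliminaries

We use two elementary inequalities:

$$a^{1-k}b^{k}\le(1-k)a+kb\quad(a,b>0,\ 0\le k\le1),\qquad t(a-t)\le \frac{a^2}{4}\quad(a,t\in\mathbb R). \tag{2}$$

We also use the standard composition rule. If $\varphi$ is nonincreasing in each variable on a product of intervals, then a convex $\varphi$ composed with concave functions is convex, and a concave $\varphi$ composed with convex functions is concave.

### 2.2 Reformulation of the constraint

The rows are elliptical: $v_i=\mu_i+A_iY_i$, with $Y_i$ spherical and $\Sigma_i=A_iA_i^T$ positive definite. Let $\lambda_i$ be the smallest eigenvalue of $\Sigma_i$. For $x\ne0$, put

$$\sigma_i(x)=\sqrt{x^T\Sigma_ix},\qquad \xi_i(x)=\frac{(v_i-\mu_i)^Tx}{\sigma_i(x)},\qquad g_i(x)=\frac{D_i-\mu_i^Tx}{\sigma_i(x)}.$$

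By spherical symmetry, $\xi_i(x)$ has the law of the first coordinate of $Y_i$ (see [4]). This law is symmetric, and we call its distribution function $F_i$. The next two assumptions are taken from [10] and hold throughout.

**Assumption 1** There is $\delta_l>0$ with $\|x\|\ge\delta_l$ on $Q$. For each $i$, an exponent $r_i$ is given, with $r_i>1$ if $\mu_i\neq0$ and $r_i=1$ if $\mu_i=0$. The function $F_i$ has a density $f_i$, continuous on $(0,\infty)$, such that $t^{r_i+1}f_i(t)$ is strictly decreasing for $t>t_i^*>0$. Finally, $p^*<p<1$, where

$$p^*=\max\left\{\frac12,\ \max_{i:\,\mu_i\ne0}F_i\!\left(\frac{r_i+1}{r_i-1}\,\frac{\|\mu_i\|}{\sqrt{\lambda_i}}\right),\ \max_iF_i(t_i^*)\right\}.$$

**Assumption 2** For $x\in Q$, the vector $(\xi_1(x),\dots,\xi_K(x))$ has the Gumbel–Hougaard copula with generator $(-\log t)^{1/\kappa(x)}$, where $0<c_l\le\kappa(x)\le1$.

Strict decrease forces $f_i>0$ on $(t_i^*,\infty)$, so by symmetry $0<F_i<1$ everywhere. Define

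$$\ell=-\log p\in(0,1),\qquad u_i(x)=-\log F_i(g_i(x)),\qquad w_i(x)=\left(\frac{u_i(x)}{\ell}\right)^{1/\kappa(x)}.$$

Assumption 2 gives $\mathbb P\{Vx\le D\}=\exp\big(-(\sum_iu_i^{1/\kappa})^{\kappa}\big)$. Therefore

$$S=\Big\{x\in Q:\ \sum_{i=1}^K w_i(x)\le1\Big\}. \tag{3}$$

In particular, $S$ is contained in

$$X=\{x\in Q:\ u_i(x)\le\ell,\ i=1,\dots,K\}.$$

### 2.3 Concavity of $F_i(g_i)$

The following lemma is known. The convexity of $g_i^{-r_i}$ comes from [3], and the composition step is that of [6, Lemma 3.1]. Here the first fact is reduced to a single identity, which covers both $\mu_i=0$ and $\mu_i\ne0$.

**Lemma 1** *The set $X$ is convex, and each $F_i(g_i)$ is concave on $X$.*

*Proof* Drop the index $i$. Let $\tau=\min\{t:F(t)\ge p\}$ and $\varepsilon=(r-1)/(r+1)\in[0,1)$. Since $p>p^*$, we have $\tau>t^*>0$ and $\|\mu\|/\sqrt\lambda\le\varepsilon\tau$. The condition $u\le\ell$ is equivalent to $g\ge\tau$, that is, to $\tau\sigma(x)+\mu^Tx\le D$. Hence $X$ is convex.

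Move along a segment of $X$ with constant velocity $x'$, normalized by $\sigma(x')=1$. Put $b=D-\mu^Tx>0$, $\omega=1/g=\sigma/b$ and $s=\sigma'$. Then $|s|\le1$, and $(\sigma^2)''=2$ gives $\sigma\sigma''=1-s^2$. Moreover $|\omega b'|\le\|\mu\|/(\tau\sqrt\lambda)\le\varepsilon$, so we can write $\omega b'=\varepsilon T$ with $|T|\le1$. Differentiating $\sigma=b\omega$ twice gives

$$b\omega'=s-\varepsilon T,\qquad b^2\omega\omega''=1-s^2-2\varepsilon T(s-\varepsilon T).$$

Using $r-1=(r+1)\varepsilon$, we obtain

$$\begin{aligned}b^2\big(\omega\omega''+(r-1)\omega'^2\big)&=1-s^2+(r-1)(s-\varepsilon T)(s-T)\\&=(1-\varepsilon)(1-s^2)+\varepsilon(1-T^2)+r\varepsilon(s-T)^2\ \ge\ 0.\end{aligned}$$

Thus $\omega^r$ is convex on $X$, with values in $(0,(t^*)^{-r})$. On this interval, the function $G(y)=F(y^{-1/r})$ has derivative $-t^{r+1}f(t)/r$, where $t=y^{-1/r}$. This derivative is negative and decreases as $y$ increases. So $G$ is decreasing and concave, and $F(g)=G(\omega^r)$ is concave. □

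## 3 Convexity with fixed weights

From now on, $S\neq\emptyset$.

### 3.1 Bounds on $u_i$ and $w_i$

As in [10, Section 3.4], set

$$a_i=-\log F_i\!\left(\frac{|D_i|/\delta_l+\|\mu_i\|}{\sqrt{\lambda_i}}\right)>0,\qquad m=\min_i\min\{a_i,\ a_i^{1/c_l}\},$$

$$h_l=\frac m\ell,\qquad h_u=1-(K-1)h_l. \tag{4}$$

Since $\sigma_i(x)\ge\sqrt{\lambda_i}\,\|x\|$, the argument of $F_i$ above is an upper bound for $g_i$ on $Q$. On $X$ we therefore have $a_i\le u_i\le\ell<1$. Together with $1\le1/\kappa\le1/c_l$, this gives

$$m\le u_i<1\qquad\text{and}\qquad w_i\ge a_i^{1/c_l}/\ell\ge h_l\qquad\text{on }X. \tag{5}$$

Summing the last inequality at a point of $S$ yields $Kh_l\le1$. Hence $0<h_l\le h_u<1$.

### 3.2 A dual description of $S$

Let $\Delta=\{\alpha\in\mathbb R^K:\ \sum_i\alpha_i=1,\ \alpha_i\ge h_l\text{ for all }i\}$. By (4), $\Delta\subset[h_l,h_u]^K$.

**Lemma 2** *We have*

$$S=\bigcap_{\alpha\in\Delta}S_\alpha,\qquad\text{where}\quad S_\alpha=\Big\{x\in X:\ \sum_i\alpha_i^{1-\kappa(x)}u_i(x)\le\ell\Big\}.$$

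*Proof* Since $u_i=\ell w_i^\kappa$, the inequality defining $S_\alpha$ reads $\sum_i\alpha_i^{1-\kappa}w_i^\kappa\le1$. If $x\in S$, then (2) bounds this sum by $1-\kappa+\kappa\sum_iw_i\le1$.

If $x\in X\setminus S$, then $Kh_l\le1<\sum_iw_i$. So the segment from $(h_l,\dots,h_l)$ to $w(x)$ contains a point $\alpha$ with coordinate sum $1$. By (5), $\alpha\in\Delta$ and $\alpha\le w(x)$ coordinatewise. As $\alpha\ne w(x)$, we get $\sum_i\alpha_i^{1-\kappa}w_i^\kappa>\sum_i\alpha_i=1$, so $x\notin S_\alpha$. □

### 3.3 Convexity of the sets $S_\alpha$

Put

$$\Lambda=-\log h_l,\qquad\eta=-\log h_u,\qquad\Gamma=\frac{\Lambda^2}{4m\eta},$$

and note that $0<\eta\le\Lambda$.

**Assumption 3** The function $E=e^{-\Gamma\kappa}$ is concave on $Q$.

This is a form of generalized convexity studied by Avriel [1]. For smooth $\kappa$ it says that $\kappa''\ge\Gamma\kappa'^2$ along segments, which is condition (37) of [10] with a different constant.

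**Lemma 3** *Under Assumption 3, for any constants $\rho_i\ge0$ and $\alpha_i\in[h_l,h_u]$, the set $\{x\in X:\sum_i\rho_i\alpha_i^{-\kappa(x)}u_i(x)\le\ell\}$ is convex.*

*Proof* Let $\beta=(1-m)\eta$, $\nu_i=-\log\alpha_i\in[\eta,\Lambda]$ and $\gamma_i=(\nu_i-\beta)/\Gamma>0$. Multiplied by $e^{-\beta\kappa}$, the constraint becomes

$$\sum_i\rho_i\,E^{-\gamma_i}u_i\ \le\ \ell\,E^{\beta/\Gamma}. \tag{6}$$

The second inequality in (2) gives both

$$\beta\le\frac{\eta}{4m}\le\Gamma\qquad\text{and}\qquad(1-m)\gamma_i=\frac{\beta(\nu_i-\beta)}{\eta\Gamma}\le\frac{\Lambda^2}{4\eta\Gamma}=m. \tag{7}$$

By the first bound in (7), the right side of (6) is concave.

For the left side, fix $\gamma=\gamma_i$ and consider $\varphi(y,t)=-t^{-\gamma}\log y$ on $(0,e^{-m}]\times(0,\infty)$. This function decreases in each variable, and $\varphi_{yy}=t^{-\gamma}y^{-2}>0$. Its Hessian determinant is

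$$\frac{\gamma}{t^{2\gamma+2}y^2}\big((\gamma+1)(-\log y)-\gamma\big)\ \ge\ \frac{\gamma}{t^{2\gamma+2}y^2}\big(m-(1-m)\gamma\big)\ \ge\ 0,$$

by the second bound in (7). Hence $\varphi$ is convex. On $X$, the function $F_i(g_i)$ is concave by Lemma 1 and at most $e^{-m}$ by (5). So $E^{-\gamma_i}u_i=\varphi(F_i(g_i),E)$ is convex on $X$.

Thus (6) bounds a convex function by a concave one, and its solution set is convex. □

## 4 Convexity of the feasibility set

We first check that the functions $\kappa$ of [10] satisfy Assumption 3. In our notation, the constant in [10, (37)] is

$$C=\frac{R^2+\Lambda^2/(4c_l)}{c_l\,m\,\eta},\qquad R=\max\big\{|1-\Lambda(1-m)|,\ |1-c_l\eta(1-\ell)|\big\}.$$

Dropping $R^2$ shows that $C\ge\Gamma/c_l^2\ge\Gamma$. The hypothesis of [10, Lemma 7 and Theorem 1] is that $\delta_l\le\|x\|\le\delta_u$ on $Q$ and

$$\begin{gathered}\kappa(x)=d+e^{\|x\|^2/L+z},\qquad L>0,\\ \log(c_l-d)\le\frac{\delta_l^2}{L}+z\le\frac{\delta_u^2}{L}+z\le\log\min\Big\{\frac1C,\ 1-d\Big\}.\end{gathered} \tag{8}$$

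**Lemma 4** *Assumption 3 holds if $\kappa=d+e^q$, where $d\in\mathbb R$, $q$ is convex, and $e^q\le1/\Gamma$ on $Q$. In particular, it holds under (8).*

*Proof* The function $\psi(t)=\exp(-e^t)$ is decreasing, and $\psi''=e^t(e^t-1)\psi\le0$ for $t\le0$. So $E=e^{-\Gamma d}\,\psi(q+\log\Gamma)$ is concave. Under (8), $q=\|x\|^2/L+z$ is convex and $e^q\le1/C\le1/\Gamma$ on $Q$. □

**Theorem 1** *Suppose that Assumptions 1 and 2 hold and that $S\ne\emptyset$. If Assumption 3 holds, then $S$ is convex. In particular, $S$ is convex when $\kappa$ satisfies (8), which is the statement of [10, Theorem 1].*

*Proof* By Lemma 2, $S$ is the intersection of the sets $S_\alpha$ with $\alpha\in\Delta$. Each of them is convex by Lemma 3 with $\rho_i=\alpha_i$. The last assertion follows from Lemma 4. □

*Remark 1* Formula (44) of [10] prints $h_u=1-(n-1)h_l$. It is derived from a sum over the $K$ weights, so we have read $n$ as $K$ in (4). Our proof also covers the printed value, under Assumption 5(3) of [10], which requires $h_l\le w_i/\sum_jw_j\le h_u<1$ on $S$.

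Indeed, Lemmas 3 and 4 use no property of $h_u$ other than $h_l\le h_u<1$. The set $X'=\{x\in X:h_u^{-\kappa}u_i\le\ell\text{ for all }i\}$, on which $w_i\le h_u$, then contains $S$ and is convex by Lemma 3. For $x\in X'\setminus S$, the weights chosen in Lemma 2 satisfy $\alpha_i\le w_i\le h_u$. So $S$ is the intersection of $X'$ with the convex sets $S_\alpha$, $\alpha\in\Delta\cap[h_l,h_u]^K$.

*Remark 2* Assumption 2 is restrictive. Since $\xi_i(tx)=\xi_i(x)$ for $t>0$, it forces $\kappa$ to be constant along rays. With the choice (8), $Q$ can then meet each ray from the origin at most once. Our proof does not exploit this, and it uses the copula only through formula (3). It therefore also proves the convexity of the set (3) when that formula is adopted as a model, whether or not a random matrix realizes it.

## 5 Conclusion

The theorem of Nguyen and Lisser follows from a sum-of-squares identity for the marginals, the arithmetic–geometric mean inequality for the copula, and a $2\times2$ determinant. Under Assumptions 1–3, the argument needs neither smoothness of $\kappa$ nor boundedness of $Q$, and it replaces the constant $C$ by $\Gamma\le c_l^2C$. We do not claim that $\Gamma$ or $p^*$ is optimal.
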